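# Massively Parallel Euclidean Tree Embeddings with Optimal Dependence on the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahanchi, Andoni, Hajiaghayi, Knittel, and Zhong embed $n$ Euclidean points of aspect ratio $\Phi\ge 2$ into a random tree with expected distortion $O(\sqrt{\log n\log\log n}\cdot\log\Phi)$, in $O(1)$ rounds of Massively Parallel Computation (MPC). Goranci et al. later obtained distortion $O(\log n)$ using a polynomial factor more total space.

We obtain expected distortion $O(\min\{\log n,\sqrt{\log n\log\Phi}\})$, which is $o(\log n)$ whenever $\Phi=n^{o(1)}$. For any constant $\varepsilon\in(0,1)$ and points in $d$ dimensions with integer coordinates of at most $(nd)^{\varepsilon/10}$ bits, our algorithm uses $O(1)$ rounds, $O((nd)^\varepsilon)$ local space, and $O(nd+n\log n)$ total space. It reports failure with probability $1/\mathrm{poly}(n)$, and the expectation is conditioned on success. We also prove a lower bound that matches a refined form of our guarantee for all $n$, $\Phi$, and $d\ge2$. This determines the worst-case distortion of Euclidean tree embeddings up to a constant factor.

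## 1 INTRODUCTION

A probabilistic tree embedding replaces a metric by a random tree in which no distance shrinks and each distance grows by a bounded factor in expectation. This factor is the *distortion*. After the work of Alon, Karp, Peleg, and West [3] and Bartal [4], Fakcharoenphol, Rao, and Talwar [9] showed that distortion $O(\log n)$ is achievable for every $n$-point metric.

Euclidean metrics can do better when the *aspect ratio* $\Phi$, the largest interpoint distance divided by the smallest, is small. The ball partitioning of Charikar et al. [7], applied after dimension reduction, loses $O(\sqrt{\log n})$ at each of $O(\log\Phi)$ scales. Once $\log\Phi$ reaches $\sqrt{\log n}$, this gives nothing beyond the general bound.

Ahanchi et al. [2] brought ball partitioning to the MPC model, with constant rounds and near-linear total space, at the price of a factor $\sqrt{\log\log n}$. Goranci et al. [12] then reached distortion $O_\eta(\log n)$ with $\tilde O(n^{1+\eta})$ total space, for any constant $\eta>0$. Bhore et al. [5] obtain distortion $O(\log n)$ in near-linear space for doubling metrics, but their number of rounds grows with the doubling dimension.

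The bound $O(\log n)$ is tight for polynomial aspect ratio, as the planar grid shows [3, 4]. This leaves the following question.

*What is the best distortion for a given size, dimension, and aspect ratio, and can constant-round MPC attain it?*

We answer both parts up to constant factors. Table 1 compares the results.

| | Expected distortion | Rounds | Total space |
|---|---|---|---|
| [9] | $O(\log n)$ | sequential | |
| [7] | $O(\sqrt{\log n}\cdot\log\Phi)$ | sequential | |
| [2] | $O(\sqrt{\log n\log\log n}\cdot\log\Phi)$ | $O(1)$ | $O(nd+n\log n(\log\Phi\log\log n+\min\{d,\log^2n\}))$ |
| [12] | $O_\eta(\log n)$ | $O(1)$ | $\tilde O(n^{1+\eta})$ after dimension reduction |
| Theorem 1 | $O(\min\{\log n,\sqrt{\log n\log\Phi}\})$ | $O(1)$ | $O(nd+n\log n)$ |

**Table 1:** Tree embeddings of high-dimensional Euclidean points, for $\Phi\ge2$.

For example, at $\log\Phi=\sqrt{\log n}$ none of the earlier bounds is below $\log n$, and ours is $O(\log^{3/4}n)$. To our knowledge, the bound $O(\sqrt{\log n\log\Phi})$ is new even as an existence statement.

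### 1.1 Massively Parallel Computation

An MPC algorithm runs on machines with $O(s)$ words of memory each. In a round, every machine performs a polynomial-time computation and then sends and receives $O(s)$ words. The total space is the combined memory of the machines. As in [2], the input is a set of $n\ge2$ distinct points $P\subseteq[\Delta]^d$, and $s=(nd)^\varepsilon$ for an arbitrary constant $\varepsilon\in(0,1)$. A word has $O(\log(nd\Delta))$ bits. Logarithms are base 2.

In [2], the letter $\Delta$ denotes both the side of the grid and the aspect ratio. We keep these apart, and our comparisons read it as the aspect ratio $\Phi$. Since $\Phi\le\Delta\sqrt d$, Theorem 1 also gives $O(\sqrt{\log n\log\Delta})$ when $d\le\Delta^{O(1)}\log n$. For larger $d$ we claim only the bound in terms of $\Phi$.

### 1.2 Partitioning Methods for Tree Metrics

Our algorithm draws on three known methods.

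**Bucketed partitions.** The hybrid partitioning of [2] splits the coordinates into buckets, partitions each bucket separately, and intersects the results. Krauthgamer, Petruschka, and Petruschka [18] use the same device for fast single-scale decompositions. We keep the buckets. Inside each one we use a discrete version of the *spherical cubes* of Kindler, O'Donnell, Rao, and Wigderson [16], which are built by correlated sampling [13].

**Random ranks and radii.** In [6, 9], each point joins the point of smallest random rank within a random radius. Only a short list of candidates matters for each point, which is the basis of distributed implementations [15]. Computing these lists exactly requires near-neighbor information. We use the same rule with lists that can be found by sorting.

**Average cell radii.** Chen, Jayaram, Levi, and Waingarten [8] observed that the average distance from a point to the members of its quadtree cell cannot be unusually large at many levels. This gives an $\tilde O(\log n)$ bound in $\ell_1$; see also [14]. Their observation is the closest precursor of our Lemma 4. Charging scales to the growth of neighborhoods also underlies [9] and measured descent [17].

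### 1.3 Our Contributions

For $\varphi\ge1$, define

$$F(n,d,\varphi)=\min\Big\{\varphi,\ \log n,\ \sqrt{\lambda\log n},\ \lambda\sqrt d\Big\},\qquad\text{where }\ \lambda=\log\Big(2+\frac{\varphi}{\sqrt{\min\{d,\log n\}}}\Big).$$

**Theorem 1.** *Fix constants $\varepsilon\in(0,1)$ and $c\ge1$. Let $P\subseteq[\Delta]^d$ have $n$ points and diameter $D$, and assume $\log\Delta\le(nd)^{\varepsilon/10}$. There is a randomized $O(1)$-round MPC algorithm, with $O((nd)^\varepsilon)$ local space and $O(nd+n\log n)$ total space, that reports failure with probability at most $n^{-c}$. Otherwise it outputs a spanning tree $T$ of $P$ such that, for all distinct $p,q\in P$,*

1. $\mathrm{dist}_T(p,q)\ge\|p-q\|$;
2. $\mathbb E[\mathrm{dist}_T(p,q)\mid\text{success}]\le O\big(F(n,d,D/\|p-q\|)\big)\cdot\|p-q\|$.

*In particular, the distortion is $O(F(n,d,\Phi))$. The hidden constants depend only on $\varepsilon$ and $c$.*

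For $d\ge\log n$, the total space is linear in the size of the input.

**1.3.1 Methods: Leader Partitioning.** We first hash the points into nested *cells*, using width $2^j$ at level $j$. These cells have no useful diameter bound, and we do not use them as clusters. Each cell instead elects a random member as its *leader*. At each scale, a point joins the highest of its leaders that lies within a random radius.

Let $u_j$ be the distance from a point $x$ to its level-$j$ leader, divided by $2^j$. The distortion at $x$ is essentially $\sum_j\mathbb E u_j$. A single term can be as large as $\sqrt{\log n}$, which is the loss per scale in [2, 7]. Our main observation is that
$$\sum_j\mathbb E u_j^2=O(\log n).$$
The reason is that a point at distance $u2^j$ from $x$ survives level $j$ with probability $e^{-\Omega(u^2)}$. A typical survivor can therefore be that far away only if the cell has shrunk by a factor $e^{\Omega(u^2)}$, and the total shrinkage is $n$. Cauchy–Schwarz over $O(\log\Phi)$ levels then gives $O(\sqrt{\log n\log\Phi})$. The sequential guarantee is as follows.

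**Theorem 2.** *Let $Q\subset\mathbb Z^m$ have $n\ge2$ points and diameter $D$. With $b$ buckets, Algorithm 1 outputs a spanning tree $T$ of $Q$ with Euclidean edge lengths such that, for all distinct $x,y\in Q$,*
$$\mathbb E\,\mathrm{dist}_T(x,y)\le O\big(\sqrt b\cdot F(n,m,D/\|x-y\|)\big)\cdot\|x-y\|.$$

**1.3.2 Methods: Constant Rounds in Small Space.** Our hash needs about $3^k$ trials on a bucket of $k$ coordinates, whereas the grids of balls in [2] need $2^{O(k\log k)}$. A constant number of buckets therefore suffices after dimension reduction. Moreover, cells become intervals after one sort, so a machine needs only two outside leaders per level.

**1.3.3 Applications.** The usual consequences follow with the improved factor. We record two of those considered in [2].

**Corollary 1.** *Under the assumptions and resource bounds of Theorem 1, and conditioned on success, one can compute an expected $O(F(n,d,\Phi))$-approximation to the minimum spanning tree of $P$, and to the value of the Earth-Mover distance between two given halves of $P$.*

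**1.3.4 A Matching Lower Bound.** The distortion in Theorem 1 cannot be improved in any model of computation.

**Theorem 3.** *For all $n\ge2$, $d\ge2$, and $\Phi\ge1$, there is a set of at most $n$ points in $\mathbb Z^d$, of aspect ratio at most $\Phi$, on which every distribution over dominating trees has distortion $\Omega(F(n,d,\Phi))$. The trees may have additional vertices.*

The condition $d\ge2$ is necessary, since a subset of the line is already a tree metric. The proof follows the multiscale separator scheme of [3] for the planar grid. We add an entropy argument to gain the square root of the dimension at every scale simultaneously. For a single scale, that factor appears in [7].

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm. A weighted tree whose vertices include $P$ *dominates* $P$ if $\mathrm{dist}_T(p,q)\ge\|p-q\|$ for all $p,q\in P$. A distribution over dominating trees has *distortion* $\beta$ if $\mathbb E\,\mathrm{dist}_T(p,q)\le\beta\|p-q\|$ for all $p,q\in P$. A spanning tree with Euclidean edge lengths dominates $P$ by the triangle inequality.

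The function $F$ is at least 1 and is nondecreasing in $\varphi$. It also satisfies $F(n,d,4\varphi)\le4F(n,d,\varphi)$. We use two standard facts.

**Fact 1** ([1]). *For every $c\ge1$ there is $C\ge1$ with the following property. Let $m=\lceil C\log n\rceil$, and let $\Pi$ be an $m\times d$ matrix of independent uniform signs. For any $n$ points in $\mathbb R^d$, with probability at least $1-n^{-c}/5$, every difference $v$ of two of them satisfies $\frac12\sqrt m\|v\|\le\|\Pi v\|\le2\sqrt m\|v\|$.*

**Fact 2** ([10, 11]). *Suppose the data has $s^{O(1)}$ words and consists of items of $O(\sqrt s)$ words. Each of the following takes $O(1)$ rounds and linear total space:*

- *sorting under a locally computable comparison;*
- *broadcasting an item to all machines;*
- *aggregation, in which every key–value item learns the minimum or the sum of the values that share its key.*

## 3 LEADER PARTITIONING AND ITS DISTORTION

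### 3.1 The Hash Functions

Fix an integer width $w\ge1$ and a dimension $k$. Let $\psi(t)=\max\{0,w-|t|\}$, and let $f(v)=\prod_{i=1}^k\psi(v_i)^2$ for $v\in\mathbb Z^k$.

Draw independent *trials* $(\xi_t,\theta_t)$ for $t=1,2,\dots$. Here $\xi_t$ is uniform in $\{0,\dots,2w-1\}^k$ and $\theta_t$ is independently uniform in $\{1,\dots,w^{2k}\}$. Trial $t$ *captures $x\in\mathbb Z^k$ at $z$* if
$$z\in\xi_t+2w\mathbb Z^k\quad\text{and}\quad\theta_t\le f(x-z).$$
This forces $\|x-z\|_\infty\le w-1$, so $z$ is unique. Put $g(x)=(t,z)$, where $t$ is the first trial that captures $x$.

**Definition 1.** *Split the coordinates of $\mathbb Z^m$ into $b$ buckets. The **hash of width $w$** applies an independent copy of $g$ to each bucket and returns the tuple of values.*

**Lemma 1.** *On a bucket of $k$ coordinates, each trial captures a given point with probability at least $3^{-k}$. The hash $h$ of width $w$ satisfies, for all $x,y\in\mathbb Z^m$:*

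1. $\Pr[h(x)\ne h(y)]\le4\sqrt b\,\|x-y\|/w$;
2. $\Pr[h(x)=h(y)]\le\exp(-\|x-y\|^2/(8w^2))$;
3. *if $h(x)=h(y)$, then $\|x-y\|\le(2w-2)\sqrt m$.*

*Proof.* Consider one bucket. Let $Z=\sum_{t\in\mathbb Z}\psi(t)^2=(2w^3+w)/3$. Then $\nu_x(z)=f(x-z)/Z^k$ is a probability distribution on $\mathbb Z^k$. A trial captures $x$ at $z$ with probability $\rho\,\nu_x(z)$, where $\rho=(Z/(2w^3))^k\ge3^{-k}$. This proves the first assertion.

Let $\omega=\sum_z\min\{\nu_x(z),\nu_y(z)\}$. A trial captures $x$ and $y$ at a common point with probability $\rho\omega$. It captures at least one of them with probability between $\rho$ and $\rho(2-\omega)$. The first trial that captures at least one of them decides whether $g(x)=g(y)$. Hence
$$\Pr[g(x)=g(y)]\le\omega,\qquad\Pr[g(x)\ne g(y)]\le1-\frac{\omega}{2-\omega}\le2(1-\omega).\tag{1}$$

Define the even function $A(t)=Z^{-1}\sum_{z\in\mathbb Z}\psi(z)\psi(z+t)\in[0,1]$. It satisfies
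$$1-A(t)=\frac1{2Z}\sum_{z\in\mathbb Z}(\psi(z)-\psi(z+t))^2 .$$
For $t=1$ the sum equals $2w$. By the triangle inequality in $\ell_2$, it is at most $2wt^2$ in general. Thus $1-A(t)\le3t^2/(2w^2)$.

In the other direction, let $1\le t\le2w$. For $z\ge0$,
$$\psi(z)-\psi(z+t)=\min\{t,\psi(z)\}\ge t\psi(z)/(2w).$$
The terms with $z\ge0$ therefore sum to at least $t^2Z/(8w^2)$. By symmetry, so do those with $z\le-t$. Hence $1-A(t)\ge t^2/(8w^2)$. Since $A(t)=0$ for $|t|>2w$, we have $A(t)\le e^{-t^2/(8w^2)}$ for all $t$.

Put $v=x-y$ and $B=\sum_z\sqrt{\nu_x(z)\nu_y(z)}=\prod_iA(v_i)$. Then $\omega\le B\le e^{-\|v\|^2/(8w^2)}$. By Cauchy–Schwarz,
$$1-\omega=\tfrac12\sum_z|\nu_x(z)-\nu_y(z)|\le\sqrt{1-B^2}\le\sqrt{2\sum_i(1-A(v_i))}\le\frac{\sqrt3\,\|v\|}{w}.$$
With (1), this proves items 1 and 2 for one bucket.

Over $b$ buckets the collision probabilities multiply, which gives item 2. A union bound gives item 1, because the norms of the $b$ parts of $x-y$ sum to at most $\sqrt b\|x-y\|$. Item 3 holds because colliding points differ by at most $2w-2$ in every coordinate. $\square$

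### 3.2 The Algorithm

---

**Algorithm 1** Leader Partitioning

**Input:** $Q\subset\mathbb Z^m$ and $b$ buckets of coordinates. **Output:** a spanning tree $T$ of $Q$.

1. Fix $x_1\in Q$. Let $J$ be the least integer with $2^J\ge2\max_{x\in Q}\|x-x_1\|$.
2. Draw independently a uniformly random ranking of $Q$, a hash $h_j$ of width $2^j$ for each $0\le j\le J$, and a uniform integer $r_i\in[2^i,2^{i+1})$ for each $0\le i\le J$. Set $r_{-1}=0$.
3. For $0\le j\le J+1$, the *cell* $X_j(x)$ is the set of points of $Q$ that agree with $x$ under $h_j,\dots,h_J$. Its *leader* $\ell_j(x)$ is its point of smallest rank.
4. For $-1\le i\le J$, let $\mathrm{cen}_i(x)=\ell_j(x)$, where $j$ is the largest level with $\|x-\ell_j(x)\|\le r_i$.
5. Sort $Q$ lexicographically by $(\mathrm{cen}_J,\dots,\mathrm{cen}_{-1})$. A *cluster of scale $i$* is a maximal set on which $(\mathrm{cen}_J,\dots,\mathrm{cen}_i)$ is constant. Its *head* is its first point.
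6. Join every point except the first to the head of the smallest cluster that contains it and that it does not head. Give each edge its Euclidean length.

---

We have $D\le2^J<4D$ and $X_{J+1}(x)=Q$. Lemma 1(3) with $w=1$ gives $X_0(x)=\{x\}$, so Step 4 is well defined.

Clusters of scale $-1$ are singletons. Since $r_J\ge D$, the only cluster of scale $J$ is $Q$. Step 6 joins each point except the first to an earlier point, so $T$ is a spanning tree.

**Lemma 2.** *If $i$ is the largest scale with $\mathrm{cen}_i(x)\ne\mathrm{cen}_i(y)$, then $\mathrm{dist}_T(x,y)\le32\cdot2^i$.*

*Proof.* A cluster of scale $t\ge0$ has diameter at most $2r_t<2^{t+2}$. The heads of the clusters of $x$ at scales $t-1$ and $t$ are either equal or adjacent in $T$. So $x$ is within tree distance $\sum_{t=0}^{i+1}2^{t+2}<2^{i+4}$ of the head of its cluster of scale $i+1$. The same holds for $y$, and this cluster is common to both. $\square$

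### 3.3 The Distortion

Fix $x\in Q$. Write $X_j=X_j(x)$, $\ell_j=\ell_j(x)$, and
$$u_j=\|x-\ell_j\|/2^j .$$
Let $N$ be the number of distinct points among $\ell_0,\dots,\ell_{J+1}$. Since the cells are nested, the levels at which a given point is the leader form an interval.

**Lemma 3.** *$\mathbb EN\le2\log n$, and $\Pr[N\ge t]\le(n+1)2^{-t}$ for all $t$.*

*Proof.* Fix the hashes, and list $Q$ so that every $X_j$ is a prefix of the list. A leader has smaller rank than all its predecessors. For the $i$th point this happens with probability $1/i$, and these events are independent. Hence $\mathbb EN\le1+\ln n\le2\log n$ and $\mathbb E2^N\le\prod_{i=1}^n(1+1/i)=n+1$. Markov's inequality gives the tail bound. $\square$

The next lemma is the source of the improvement.

**Lemma 4.** $\sum_{j=0}^{J+1}\mathbb Eu_j^2\le6\log n$.

*Proof.* For $0\le j\le J$, put
$$W_j=\sum_{z\in X_j}\exp\Big(\frac{\|x-z\|^2}{8\cdot4^j}\Big).$$
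Condition on $h_{j+1},\dots,h_J$. By Lemma 1(2), each point of $X_{j+1}$ contributes at most 1 to the expectation of $W_j$. By concavity of the logarithm, $\mathbb E\ln W_j\le\mathbb E\ln|X_{j+1}|$.

Given all the hashes, $\ell_j$ is uniform in $X_j$. Jensen's inequality gives
$$\tfrac18\,\mathbb E[u_j^2\mid h_0,\dots,h_J]\le\ln\frac{W_j}{|X_j|}.$$
Therefore $\mathbb Eu_j^2\le8\,\mathbb E[\ln|X_{j+1}|-\ln|X_j|]$. Summing over $0\le j\le J$ gives $8\ln n$. Finally $u_{J+1}\le1/2$, and $8\ln n+1/4\le6\log n$. $\square$

Now fix $y\ne x$. Put $\delta=\|x-y\|\ge1$ and $j_0=\lceil\log\delta\rceil\le J$. Define
$$S=\sum_{j=j_0}^{J+1}u_j,\qquad\Lambda=\{\ell_j:j_0\le j\le J+1\}.$$

**Lemma 5.** $\mathbb E\,\mathrm{dist}_T(x,y)\le32\,\delta\,\big(\tfrac12+2\,\mathbb E|\Lambda|+8\sqrt b\;\mathbb ES\big)$.

*Proof.* Let $\sigma$ be the least level at or above $j_0$ at which $x$ and $y$ share a cell. They have the same leaders at all levels $j\ge\sigma$. For a point $z$, let $I(z)$ be the half-open interval from the smaller of $\|x-z\|$ and $\|y-z\|$, included, to the larger, excluded. Its length is at most $\delta$.

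Suppose that $\mathrm{cen}_i(x)\ne\mathrm{cen}_i(y)$ for some $i\ge0$. If $r_i<\|x-\ell_\sigma\|$, then $2^i\le\|x-\ell_\sigma\|$. Otherwise, take the largest $j\ge\sigma$ such that $\ell_j$ is within distance $r_i$ of $x$ or of $y$. If it were within distance $r_i$ of both, it would be the center of both. Hence $r_i\in I(\ell_j)$. By Lemma 2,
$$\frac{\mathrm{dist}_T(x,y)}{32}\le\frac12+\|x-\ell_\sigma\|+\sum_{z\in\Lambda}\sum_{i=0}^J2^i\,\mathbf 1[r_i\in I(z)].\tag{2}$$

The radii are independent of $\Lambda$. For fixed $z$, the expectation of the inner sum is at most the number of integers in $I(z)$, which is at most $2\delta$. So the last term of (2) has expectation at most $2\delta\,\mathbb E|\Lambda|$.

If $\sigma>j_0$, then $h_{\sigma-1}$ separates $x$ from $y$. Thus
$$\|x-\ell_\sigma\|\le2^{j_0}u_{j_0}+\sum_{j=j_0}^J\mathbf 1[h_j(x)\ne h_j(y)]\cdot2^{j+1}u_{j+1}.$$
The variable $u_{j+1}$ depends only on the ranking and on $h_{j+1},\dots,h_J$, so it is independent of $h_j$. By Lemma 1(1), the $j$th summand has expectation at most $8\sqrt b\,\delta\,\mathbb Eu_{j+1}$. Since $2^{j_0}\le2\delta$, we get $\mathbb E\|x-\ell_\sigma\|\le8\sqrt b\,\delta\,\mathbb ES$. Substitute these bounds into (2). $\square$

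*Proof of Theorem 2.* Put $\varphi=D/\delta$, $\mu=\min\{m,\log n\}$, and $\lambda=\log(2+\varphi/\sqrt\mu)$. By Lemma 5, it suffices to bound $\mathbb ES$ and $\mathbb E|\Lambda|$ by a constant times each of the four terms of $F(n,m,\varphi)$. We start with $\mathbb ES$.

*The term $\varphi$.* Since $u_j\le D/2^j$, we have $S\le2\varphi$.

*The term $\log n$.* While the leader stays the same, $u_j$ halves as $j$ increases. So the levels with a given leader contribute at most twice their largest $u_j$, and $S\le2\sqrt{N\sum_ju_j^2}$. By Cauchy–Schwarz and Lemmas 3 and 4, $\mathbb ES\le7\log n$.

*The terms $\sqrt{\lambda\log n}$ and $\lambda\sqrt m$.* Both are at least $\sqrt\mu$. The levels with $2^j>D/\sqrt\mu$ contribute at most $2\sqrt\mu$ to $S$, again because $u_j\le D/2^j$. The other levels satisfy $\delta\le2^j\le D/\sqrt\mu$, so there are at most $1+\lambda\le2\lambda$ of them, and all have $j\le J$. By Cauchy–Schwarz and Lemma 4, they contribute at most $\sqrt{12\lambda\log n}$ in expectation. By Lemma 1(3), each has $u_j\le2\sqrt m$, so they also contribute at most $4\lambda\sqrt m$.

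It remains to bound $\mathbb E|\Lambda|$. We have $|\Lambda|\le N$ and $|\Lambda|\le J+2-j_0\le\log\varphi+4$. These give the bounds $O(\log n)$ and $O(\varphi)$. Since $\log\varphi\le\lambda+\sqrt\mu$, they also give
$$\mathbb E|\Lambda|=O(\min\{\lambda,\log n\}+\sqrt\mu).$$
Each of these two summands is at most $\min\{\sqrt{\lambda\log n},\lambda\sqrt m\}$. $\square$

## 4 TREE EMBEDDING IN MPC

We now prove Theorem 1. We first fix the parameters.

Let $C$ be as in Fact 1. If $d\le\lceil C\log n\rceil$, put $m=d$ and $\kappa=1$, and let $\Pi$ be the identity. Otherwise put $m=\lceil C\log n\rceil$ and $\kappa=\sqrt m$, and let $\Pi$ be the sign matrix of Fact 1. In both cases $Q=\Pi P\subset\mathbb Z^m$ and $\mathbb E\|\Pi v\|^2=\kappa^2\|v\|^2$ for every $v$.

The number of levels is $L=J+2=O(\log(nd\Delta))$. Thus $L$, $m$, and $\log n$ are all $O(s^{1/10})$. We use buckets of at most $k=\max\{1,\lfloor\frac1{10}\log_3s\rfloor\}$ coordinates, so that
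$$b=\lceil m/k\rceil=O(1)\qquad\text{and}\qquad3^k=O(s^{1/10}).$$
For each level and bucket we keep only the first $U=\lceil3^k\ln(5Lb\,n^{c+1})\rceil$ trials. All trials and radii together occupy $O(LmU)=O(\sqrt s)$ words.

---

**Algorithm 2** MPC Leader Partitioning

1. Compute $Q=\Pi P$. Fail if two images coincide.
2. Compute $J$. Draw the trials and radii on one machine and broadcast them. Fail if some point is not captured in some level and bucket.
3. Give each point an independent uniform rank from a range of size $\mathrm{poly}(n)$. Fail if two ranks coincide.
4. Sort by $(h_J,\dots,h_0)$ and find the leaders. Fail if some point has more than $(c+5)\log n$ distinct leaders.
5. Compute the centers, sort by them, and find the heads and the edges of Algorithm 1.
6. Fail if some edge $\{p,p'\}$ has $\|\Pi(p-p')\|<\frac\kappa2\|p-p'\|$. Otherwise output the edges with their lengths in $P$, stored as integer squared lengths.

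---

The last check protects the expectation against a bad projection. A check with the same purpose is used in [18].

To stay within the space bound, we never store a value for every pair of a point and a level. The following lemma makes this possible.

**Lemma 6.** *Suppose $n$ records of $O(\log n)$ words are sorted across the machines in contiguous blocks. Consider $O(L)$ partitions of this order into intervals. Suppose that, in each partition, the interval containing a record has a name of $O(s^{1/5})$ words that can be computed from the record. After $O(1)$ rounds, with $O(\sqrt s)$ extra words per machine, each machine can locally evaluate the minimum record, or the sum of a field, over any interval that meets its block.*

*Proof.* In each partition, only the intervals containing the first and last records of a block can extend outside that block. For each of these, the machine emits the index of the partition, the name of the interval, and the minimum or sum over its own part. This is $O(Ls^{1/5})=O(\sqrt s)$ words. One aggregation returns the global values. All other intervals lie inside the block, and their values are recomputed when needed. $\square$

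*Proof of Theorem 1.*

**Rounds and space.** If a projection is needed, cut the $n\times d$ input into blocks of $m$ points and $m$ coordinates. There are $O(nd/m^2)$ blocks, because $m<d$ and $m=O(n)$. Use aggregation to send each block the corresponding $m\times m$ part of $\Pi$, multiply locally, and add the partial results by aggregation. This takes $O(nd)$ space.

Steps 2 and 3, and the test in Step 1, follow from Fact 2.

In Step 4, the record of a point holds its identifier, its rank, and its $m$ coordinates. Hash values are recomputed for each comparison. After the sort, cells are intervals, and a cell is named by $O(Lm)=O(s^{1/5})$ words of hash values. Lemma 6 gives each machine access to the leaders of its points, including their coordinates.

In Step 5, the level that supplies $\mathrm{cen}_i(x)$ does not increase as $i$ decreases. So the sequence of centers of $x$ has at most one run for each distinct leader. We store it as $O(\log n)$ pairs, each consisting of an identifier and the first scale of its run. After sorting by these sequences, clusters are intervals with names of $O(L)$ words. Lemma 6, with records compared by position, finds the heads and hence the edges.

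In Step 6, each point other than the first requests the coordinates of its parent, one coordinate at a time. Aggregation answers these $O(nd)$ requests and adds the squared differences.

Every step takes $O(1)$ rounds and polynomial local time. The total space is $O(nd+n\log n)$.

**Failure probability.** Call $\Pi$ *good* if $\frac\kappa2\|v\|\le\|\Pi v\|\le2\kappa\|v\|$ for all differences $v$ of points of $P$. Steps 1 and 6 fail only when $\Pi$ is not good, which has probability at most $n^{-c}/5$.

By Lemma 1, Step 2 fails with probability at most $nLb\,e^{-U/3^k}\le n^{-c}/5$. The same bound holds for Step 3 if the range is large enough. By Lemma 3, Step 4 fails with probability at most $n(n+1)n^{-c-5}\le n^{-c}/5$. The total is at most $n^{-c}$.

**Distortion.** The output has Euclidean edge lengths, which proves item 1.

For item 2, fix a matrix $\Pi$ that is injective on $P$. Extend the trials to infinite sequences and break rank ties uniformly at random. This defines a run of Algorithm 1 on $Q$, with output $T'$. Whenever Algorithm 2 succeeds, $T$ and $T'$ have the same edges, and Step 6 guarantees
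$$\mathrm{dist}_T(p,q)\le\frac2\kappa\,\mathrm{dist}_{T'}(\Pi p,\Pi q).$$
Write $\delta=\|p-q\|$, $\delta'=\|\Pi(p-q)\|$, and $D'=\mathrm{diam}(Q)$. By Theorem 2,
$$\mathbb E[\mathrm{dist}_T(p,q)\mathbf 1_{\rm success}\mid\Pi]\le O\big(F(n,m,D'/\delta')\big)\cdot\delta'/\kappa .$$

If $\Pi$ is good, then $\delta'\le2\kappa\delta$ and $D'/\delta'\le4D/\delta$. Also $F(n,m,\cdot)\le F(n,d,\cdot)$, because $m\le d$ and $\min\{m,\log n\}=\min\{d,\log n\}$. So the right side is $O(F(n,d,D/\delta))\,\delta$.

For the other matrices we use $F\le\log n$. By Cauchy–Schwarz, they contribute
$$O(\log n)\cdot\mathbb E[(\delta'/\kappa)\mathbf 1_{\Pi\text{ not good}}]\le O(\log n)\cdot\delta\,n^{-c/2}=O(\delta).$$
Matrices that are not injective on $P$ contribute nothing, since the algorithm then fails. Dividing by $\Pr[\text{success}]\ge1/2$ proves item 2. $\square$

*Proof of Corollary 1.* Every edge of $T$ lies on the $T$-path between the endpoints of some edge of a minimum spanning tree. Summing item 2 over the edges of that tree bounds the expected length of $T$.

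The Earth-Mover distance under $\mathrm{dist}_T$ is at least the Euclidean one. It is at most the tree cost of an optimal Euclidean matching, which item 2 bounds in expectation. It equals the sum, over the edges of $T$, of the edge length times the absolute imbalance between the two halves in the subtree below the edge. The subtree of a point is the largest cluster that it heads, so Lemma 6 computes the imbalances. Rounding edge lengths up to integers loses at most a factor of 2. $\square$

## 5 THE LOWER BOUND

The hard instances are grids. An *edge* of a grid is a pair of its points at distance 1. A *line* of the box $[t]^a$ is a set of $t$ points that agree in all but one coordinate, so the box has $at^{a-1}$ lines. Put $\alpha=2^{-11}$.

**Lemma 7.** *Let $a\ge2$ and $t\ge2^9$, and let $T$ dominate a translate $B$ of $[t]^a$. Then at least $at^{a-1}/2$ edges of $B$ have tree distance greater than $R=\alpha t\sqrt a$.*

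*Proof.* We color $B$ using a few separator vertices of $T$. We then show that many color changes occur far from all the separators.

**The coloring.** Let $K=2^{a+1}$ and root $T$. Repeatedly choose a deepest vertex whose remaining subtree contains more than $|B|/K$ points of $B$, and delete that subtree. The set $V$ of chosen vertices has fewer than $K$ elements. Every component of $T-V$ contains at most $|B|/K$ points of $B$.

Partition $B$ by these components, and make each point of $B\cap V$ a singleton. While two parts both have size at most $|B|/K$, merge them. The result is a coloring $\chi$ with at most $K$ colors, each used at most $2|B|/K=|B|/2^a$ times. The tree path between points of different colors meets $V$.

**Lines have large entropy.** Let $Y$ be uniform in $B$, and let $Y_{-i}$ omit its $i$th coordinate. The coordinates are independent, so
$$a\le H(\chi(Y))=\sum_iI(\chi(Y);Y_i\mid Y_{<i})\le\sum_iI(\chi(Y);Y_i\mid Y_{-i})=\sum_iH(\chi(Y)\mid Y_{-i}).$$
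In other words, the entropy of the color of a uniform point of a line is at least 1 on average over all lines.

**Few lines come near $V$.** Call a line *near* if it contains a point within tree distance $R$ of $V$. Fix $v\in V$. By domination, the points of $B$ within tree distance $R$ of $v$ lie in a Euclidean ball of radius $2R$.

Project these points along one axis, and place a unit cube around each image. The cubes have disjoint interiors and lie in an $(a-1)$-dimensional ball of radius $2R+\sqrt{a-1}/2$. The unit ball of $\mathbb R^{a-1}$ has volume at most $(2\pi e/(a-1))^{(a-1)/2}$. So the number of images is at most
$$(12\alpha t+3)^{a-1}\le(t/64)^{a-1}.$$
The fraction of near lines is therefore at most $K\cdot64^{1-a}$. Each line has entropy at most $\log K=a+1$. Near lines thus contribute at most $(a+1)2^{a+1}64^{1-a}\le1/2$ to the average entropy.

**Counting edges.** The entropies of the remaining lines sum to at least $at^{a-1}/2$. A line with $e$ bichromatic edges has entropy at most $\log(e+1)\le e$. Hence the lines that are not near contain at least $at^{a-1}/2$ bichromatic edges. The tree path of each such edge meets $V$, so its length exceeds $R$. $\square$

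*Proof of Theorem 3.* Let $a\ge2$ and $h\ge9$ be integers, and let $T$ dominate the grid $G=[2^h]^a$. For each $t\in\{2^9,2^{10},\dots,2^h\}$, tile $G$ by boxes of side $t$. By Lemma 7, at least $a|G|/(2t)$ edges have tree distance greater than $\alpha t\sqrt a$.

These thresholds form a geometric sequence, so those below any given length sum to at most twice that length. Therefore
$$\sum_{\text{edges }\{x,y\}}\mathrm{dist}_T(x,y)\ge\frac12\sum_t\alpha t\sqrt a\cdot\frac{a|G|}{2t}=\frac\alpha4(h-8)\sqrt a\cdot a|G| .$$
There are at most $a|G|$ edges, all of Euclidean length 1. Averaging over $T$ shows that every distribution over dominating trees has distortion $\Omega(h\sqrt a)$.

The grid is an admissible instance when
$$a\le d,\qquad ah\le\log n,\qquad2^h\sqrt a\le\Phi.\tag{3}$$
It remains to choose $a$ and $h$. If $\log n<18$ or $\Phi<2^{10}$, then $F(n,d,\Phi)=O(1)$ and two points suffice. Otherwise put $\mu=\min\{d,\log n\}$ and $\lambda=\log(2+\Phi/\sqrt\mu)$.

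*Case 1: $\Phi\ge2^9\sqrt\mu$.* Take
$$h=\big\lfloor\min\{\log(\Phi/\sqrt\mu),\tfrac12\log n\}\big\rfloor\ge9,\qquad a=\min\{d,\lfloor(\log n)/h\rfloor\}\ge2 .$$
Then $a\le\mu$, so (3) holds. Since $h=\Theta(\min\{\lambda,\log n\})$,
$$h\sqrt a\ge\min\Big\{h\sqrt d,\sqrt{\tfrac12h\log n}\Big\}=\Omega\big(\min\{\lambda\sqrt d,\sqrt{\lambda\log n},\log n\}\big).$$

*Case 2: $\Phi<2^9\sqrt\mu$.* Take $h=9$ and $a=\lfloor\min\{\Phi^2/2^{18},(\log n)/9\}\rfloor\ge2$. Here $\Phi^2/2^{18}<\mu$. This implies both (3) and $a=\Omega(\Phi^2)$, so $h\sqrt a=\Omega(\Phi)$.

In both cases the distortion is $\Omega(F(n,d,\Phi))$. $\square$
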